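# Monotone Chaining and Equicontinuity of Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedecker and Louhichi proved that the empirical process of a stationary sequence is asymptotically equicontinuous when the bracketing integral is finite, provided that suitable maximal inequalities hold for finite classes of bounded functions and that the parts removed by truncation have small mean. We give a short proof of their theorem which uses no adaptive truncation. Chaining along increasing lower brackets produces nonnegative links, and only the lower deviations of these links need to be controlled. The monotonicity assumptions on the truncation levels can then be dropped.

## 1 Introduction

Bracketing has been a standard way to prove empirical central limit theorems since Dudley's work [5] of 1978. In 1987, Ossiander [8] showed that for i.i.d. observations it is enough that the square root of the $\mathbb L^2$ entropy with bracketing be integrable. Her proof relies on adaptive truncation, a device also used by Bass [1]. At each point of the sample space, the chain of approximations is stopped as soon as the current bracket is wider than a level depending on the scale.

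In 1995, Doukhan, Massart and Rio [4] carried this method over to absolutely regular sequences. In 2002, Dedecker and Louhichi [3] extracted from it a theorem for general stationary sequences, in which dependence enters only through inequalities for finite classes. In the same year, Pollard [9] gave an abstract recursive form of the truncation argument. Other presentations for independent observations are due to van der Vaart and Wellner [12], Talagrand [10], and van de Geer and Lederer [11]. All of them use adaptive truncation, as does the recent work of Dedecker, Kroll, Merlevède and Wendler [2] on strongly mixing sequences.

We prove the main theorem of [3] without this device. The reason for truncating is that the upper deviations of the empirical process at an unbounded function can be large. At a *nonnegative* function, however, the lower deviations are small: discarding the large values can only decrease the empirical mean, and it hardly changes the true mean. Now, if $f$ is approached from below by increasing lower brackets, all the links of the chain are nonnegative. Ordinary chaining therefore bounds the process at $f$ from below. The same argument for $-f$ bounds it from above.

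The proof thus has no stopping index, no products of indicators, and no relation between the truncation levels of different scales. A single telescoping sum replaces the six-term decomposition of [3], and the entropy need not be regularized. Truncation at a fixed level is used once to obtain the one-sided inequality, and once at the coarsest scale.

Both ingredients are known. The sub-Gaussian lower tail of a sum of independent nonnegative variables is classical; see Maurer [7]. Monotone brackets, obtained by taking running maxima and minima, appear in Section 6.1 of [11], which is the closest argument we know and which goes on to truncate adaptively. Nested monotone brackets are also used for bounded classes in [6]. The summation of entropies is the usual one. We have not found in the literature the observation that these ingredients together make adaptive truncation unnecessary.

Section 2 fixes the notation, and Section 3 states the theorem. Section 4 derives the one-sided inequality, and Section 5 contains the chaining. The whole proof consists of Sections 4.2 and 5, and it uses no result from the papers above.

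## 2 Empirical process and asymptotic equicontinuity

Throughout, $X=(X_i)_{i\in\mathbb Z}$ is a strictly stationary sequence in a Polish space $\mathcal X$, and $P$ is the law of $X_0$. Functions on $\mathcal X$ are real-valued and measurable, and inequalities between them hold everywhere. We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(P)$. For an integrable function $g$, put
$$P_n(g)=\frac1n\sum_{i=1}^n g(X_i),\qquad Z_n(g)=\sqrt n\,\big(P_n(g)-P(g)\big).$$
We shall use two immediate bounds:
$$\mathbb E|Z_n(g)|\le 2\sqrt n\,\|g\|_1,\qquad\text{and}\qquad -Z_n(g)\le \sqrt n\,P(g)\quad\text{if } g\ge 0. \tag{2.1}$$

Let $\mathcal F$ be a class of integrable functions contained in a normed space $(L,\|\cdot\|)$, and set
$$\omega_n(\sigma)=\sup\big\{|Z_n(f)-Z_n(g)|:\ f,g\in\mathcal F,\ \|f-g\|\le\sigma\big\}.$$
The process $Z_n$ is *asymptotically $\|\cdot\|$-equicontinuous* if, for each $\epsilon>0$,
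$$\lim_{\sigma\to0}\ \limsup_{n\to\infty}\ \mathbb P^*(\omega_n(\sigma)>\epsilon)=0 .$$
Stars denote outer probability and outer expectation. All our bounds on suprema will be measurable random variables, so no measurability assumption on $\omega_n(\sigma)$ is needed.

## 3 From finite classes to equicontinuity

We work in the framework of [3].

**Definition 3.1.** *A normed space of functions $(L,\|\cdot\|)$ with $\mathbb L^\infty(P)\subset L\subset\mathbb L^1(P)$ is an $\mathcal L$-space if the following two properties hold.*

1. *For some positive constants $a_1$ and $a_2$, one has $\|f\|_1\le a_1\|f\|$ on $L$ and $\|f\|\le a_2\|f\|_\infty$ on $\mathbb L^\infty(P)$.*
2. *Whenever $f,g\in L$ and $|f|\le|g|$, one has $\|f\|\le\|g\|$.*

*We put $a=1+a_1a_2$, so that $\|f-P(f)\|\le a\|f\|$ on $L$.*

**Definition 3.2.** *An $\varepsilon$-bracket is a set $[l,u]=\{f: l\le f\le u\}$, where $l,u\in L$, $l\le u$ and $\|u-l\|\le\varepsilon$. For a nonempty class $\mathcal F\subset L$, let $N(\varepsilon)$ be the least number of $\varepsilon$-brackets whose union contains $\mathcal F$. Put*
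$$h(k)=\sqrt{\max(1,\log k)},\qquad J(\sigma)=\int_0^\sigma h(N(\varepsilon))\,d\varepsilon .$$

The function $h$ is nondecreasing, and $h(kk')\le h(k)+h(k')$.

The following situation, taken from [3], explains the hypotheses below. Let $L=\mathbb L^p(P)$ with $2\le p<\infty$. Suppose that, for $k$ centered functions with norm at most $\delta$ and bounded by $m$, the expected maximum of $|Z_n|$ is at most a constant times
$$\delta h(k)+\frac{m^{p-1}\delta^{2-p}h(k)^2}{\sqrt n}.$$
The level $m=\delta(\sqrt n/h(k))^{1/(p-1)}$ makes the two terms equal. By Markov's inequality, the part of a function of norm at most $\delta$ lying above this level has mean at most $\delta h(k)/\sqrt n$. Conditions 1 and 2 are abstract forms of these two facts.

**Theorem 3.3.** *Let $L$ be an $\mathcal L$-space, and let $\mathcal F\subset L$ have a measurable envelope $F$, that is, $|f|\le F$ for all $f\in\mathcal F$. Suppose that there are constants $C_1,C_2,C_3$, functions $m$ and $M$ with values in $[0,\infty]$, and a function $R$, such that the following conditions hold for all integers $n,k\ge1$ and all $\delta>0$.*

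1. *If $\mathcal G$ consists of at most $k$ centered functions of $L$ with $\|g\|\le\delta$ and $\|g\|_\infty\le m(n,\delta,k)$, then*
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le C_1\delta h(k).$$
2. *If $g\in L$ and $\|g\|\le\delta$, then*
$$\sqrt n\,\|g\mathbf 1_{4g>m(n,\delta,k)}\|_1\le C_2\delta h(k).$$
3. *If $\mathcal G$ consists of at most $k$ centered functions of $L$ with $\|g\|\le\delta$ and $\|g\|_\infty\le M(n,\delta,k)$, then*
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le C_3\delta h(k)+R(n,\delta,k).$$
*Moreover, $R(n,\delta,k)\to0$ as $n\to\infty$.*
4. *As $n\to\infty$, $\ \sqrt n\,\|F\mathbf 1_{4F>M(n,\delta,k)}\|_1\to0$.*

*Suppose also that*
$$\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty. \tag{3.1}$$
*Then $Z_n$ is asymptotically $\|\cdot\|$-equicontinuous. More precisely, with $K=16a(C_1+C_2)+6aC_3$, one has for every $\sigma>0$*
$$\limsup_{n\to\infty}\ \mathbb E^*\omega_n(\sigma)\le K J(\sigma). \tag{3.2}$$

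**Remark 3.4.** This statement contains Theorem 3.3 of [3], whose Conditions 2, 3, 4 and entropy condition are the same as ours. There, $m(n,\delta,k)$ is a quotient $m_1(n,\delta,k)/m_2(n,k)$ of functions subject to monotonicity assumptions. Condition 1 of [3] requires the bound
$$C_1\delta\big(h(k)+h(k)^2/h(k')\big)$$
at the level $m_1(n,\delta,k')/m_2(n,k)$, for all pairs $(k,k')$. The case $k'=k$ is our Condition 1, with constant $2C_1$. We use neither the other pairs, nor the factorization, nor the monotonicity.

**Remark 3.5.** The proof of (3.2) uses only that $h$ is nonnegative and nondecreasing, with $h(kk')\le h(k)+h(k')$. Hence one may take $h(k)=\varphi(\max(1,\log k))$ throughout, for any nonnegative, nondecreasing and subadditive $\varphi$, with (3.1) replaced by $J(1)<\infty$. This is the extension indicated in Remark 3.6 of [3].

## 4 From maximal inequalities to lower deviations

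Let $B(\delta)$ be the set of functions $g$ such that $|g|\le|w|$ for some $w\in L$ with $\|w\|\le\delta$. This notation spares us the assumption that $L$ is stable under maxima and truncations. Write $Z_n^-(g)=\max(0,-Z_n(g))$.

The chaining will need only one estimate: for all $n,\delta,k$ and every set $\mathcal G$ of at most $k$ *nonnegative* functions of $B(\delta)$,
$$\mathbb E\max_{g\in\mathcal G}Z_n^-(g)\le C\delta h(k). \tag{4.1}$$
No bound on $\|g\|_\infty$ is imposed here.

### 4.1 The i.i.d. case

This subsection is only an illustration. Let the $X_i$ be independent, and take $L=\mathbb L^2(P)$. For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. As in [7], it follows that for nonnegative $g\in B(\delta)$ and $t>0$,
$$\mathbb E e^{-tZ_n(g)}\le e^{t\sqrt nP(g)}\Big(1-\frac{tP(g)}{\sqrt n}+\frac{t^2\delta^2}{2n}\Big)^n\le e^{t^2\delta^2/2}.$$
By Jensen's inequality,
$$\exp\Big(t\,\mathbb E\max_{g\in\mathcal G}Z_n^-(g)\Big)\le 1+\sum_{g\in\mathcal G}\mathbb Ee^{-tZ_n(g)}\le(k+1)e^{t^2\delta^2/2}.$$
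Optimizing in $t$ bounds the expected maximum by $\delta\sqrt{2\log(k+1)}$. Thus (4.1) holds with $C=2$.

### 4.2 The general case

We first remove the centering from Conditions 1–3. Let $\mathcal G$ be a set of at most $k$ functions of $B(\delta)$, and write $m$, $M$, $R$ for the values of these three functions at $(n,a\delta,k)$. The three conditions give, respectively,
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le aC_1\delta h(k)\qquad\text{if } 2|g|\le m\text{ for all }g\in\mathcal G, \tag{4.2}$$
$$\sqrt n\,\|g\mathbf 1_{4g>m}\|_1\le aC_2\delta h(k)\qquad\text{for all }g\in\mathcal G, \tag{4.3}$$
$$\mathbb E\max_{g\in\mathcal G}|Z_n(g)|\le aC_3\delta h(k)+R\qquad\text{if } 2|g|\le M\text{ for all }g\in\mathcal G. \tag{4.4}$$
Indeed, a bounded $g\in B(\delta)$ belongs to $L$ and has norm at most $\delta$. Its centered version $g-P(g)$ has norm at most $a\delta$, is bounded by $2\|g\|_\infty$, and gives the same value of $Z_n$. For unbounded functions, apply this to $g\mathbf 1_{|g|\le t}$ and let $t\to\infty$, using dominated convergence and the first bound in (2.1).

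**Lemma 4.1.** *Conditions 1 and 2 imply (4.1) with $C=a(C_1+C_2)$.*

*Proof.* For a nonnegative $g$, write $g=g\mathbf 1_{4g\le m}+g\mathbf 1_{4g>m}$. The second bound in (2.1) gives
$$Z_n^-(g)\le|Z_n(g\mathbf 1_{4g\le m})|+\sqrt n\,\|g\mathbf 1_{4g>m}\|_1 .$$
Take the maximum over $\mathcal G$, and apply (4.2) to the first term and (4.3) to the second. ∎

## 5 Monotone chaining

Under (3.1), every $N(\varepsilon)$ is finite, and $J(\sigma)$ is finite and tends to $0$ with $\sigma$. By Markov's inequality, it is therefore enough to prove (3.2).

Fix $\sigma>0$. For $j\ge0$, let $\delta_j=2^{-j}\sigma$ and $N_j=N(\delta_j)$, and cover $\mathcal F$ by $N_j$ brackets of size at most $\delta_j$. For each $f\in\mathcal F$, choose among them a bracket $[l_jf,u_jf]$ containing $f$. Put
$$\underline f_0=\max(-F,l_0f),\qquad \overline f_0=\min(F,u_0f).$$
Up to small errors, the process preserves the order $\underline f_0\le f\le\overline f_0$.

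**Proposition 5.1.** *Assume (3.1) and (4.1). For each $n$, there are nonnegative random variables $\xi$ and $\xi'$, each with expectation at most $8CJ(\sigma)$, such that*
$$Z_n(\underline f_0)-\xi\ \le\ Z_n(f)\ \le\ Z_n(\overline f_0)+\xi'\qquad\text{for all } f\in\mathcal F. \tag{5.1}$$

We first deduce the theorem.

**Proof of Theorem 3.3.** By Lemma 4.1, the proposition applies with $C=a(C_1+C_2)$. Consider the set
$$\mathcal V=\{\overline f_0-\underline g_0:\ f,g\in\mathcal F,\ \|f-g\|\le\sigma\},$$
which has at most $k=N_0^2$ elements. By (5.1),
$$Z_n(f)-Z_n(g)\le \xi+\xi'+Z_n(\overline f_0-\underline g_0).$$
Since $f$ and $g$ can be exchanged,
$$\omega_n(\sigma)\le\xi+\xi'+\max_{v\in\mathcal V}|Z_n(v)|. \tag{5.2}$$

The functions $\overline f_0$ and $\underline g_0$ are the pointwise projections of $u_0f$ and $l_0g$ onto $[-F,F]$. Hence $v=\overline f_0-\underline g_0$ satisfies $|v|\le 2F$ and $|v|\le|u_0f-l_0g|$. When $\|f-g\|\le\sigma$,
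$$\|u_0f-l_0g\|\le\|u_0f-f\|+\|f-g\|+\|g-l_0g\|\le3\sigma .$$
Thus $\mathcal V\subset B(3\sigma)$.

Let $M_n=M(n,3a\sigma,k)$. Inequality (4.4) applies to the functions $v\mathbf 1_{4F\le M_n}$. The remaining parts satisfy, uniformly in $v\in\mathcal V$,
$$|Z_n(v\mathbf 1_{4F>M_n})|\le2\sqrt n\,(P_n+P)(F\mathbf 1_{4F>M_n}).$$
Taking expectations in (5.2), and using $\sigma h(k)\le2\sigma h(N_0)\le 2J(\sigma)$, we obtain for every $n$
$$\mathbb E^*\omega_n(\sigma)\le(16C+6aC_3)J(\sigma)+R(n,3a\sigma,k)+4\sqrt n\,\|F\mathbf 1_{4F>M_n}\|_1 .$$
The last two terms tend to $0$ by Conditions 3 and 4. This proves (3.2). ∎

**Proof of Proposition 5.1.** It is enough to prove the left inequality in (5.1). The right one is the left one for the class $-\mathcal F$, with the brackets $[-u_jf,-l_jf]$.

**The chain.** For $j\ge0$, put
$$\underline f_j=\max(-F,\,l_0f,\dots,l_jf),\qquad d_jf=\underline f_{j+1}-\underline f_j .$$
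Since $l_jf\le\underline f_j\le\underline f_{j+1}\le f\le u_jf$, we have
$$0\le d_jf\le f-\underline f_j\le u_jf-l_jf. \tag{5.3}$$
So $d_jf$ is a nonnegative element of $B(\delta_j)$. It is determined by $l_0f,\dots,l_{j+1}f$, and therefore ranges over at most $N_0\cdots N_{j+1}$ functions as $f$ ranges over $\mathcal F$. Define
$$\xi=\sum_{j\ge0}\ \max_{f\in\mathcal F}Z_n^-(d_jf).$$
For every $r\ge1$, the second bound in (2.1) and (5.3) give
$$Z_n(\underline f_0)-Z_n(f)=-\sum_{j=0}^{r-1}Z_n(d_jf)-Z_n(f-\underline f_r)\le\xi+a_1\sqrt n\,\delta_r .$$
Letting $r\to\infty$ yields the left inequality in (5.1).

**Control of $\xi$.** By (4.1) and the subadditivity of $h$ on products,
$$\mathbb E\,\xi\le C\sum_{j\ge0}\delta_j\sum_{i=0}^{j+1}h(N_i)\le4C\sum_{i\ge0}\delta_ih(N_i)\le8CJ(\sigma).$$
The second inequality holds because the $\delta_j$ with $j\ge i-1$ add up to at most $4\delta_i$. The third holds because $N(\varepsilon)\ge N_i$ on the interval $(\delta_{i+1},\delta_i]$, whose length is $\delta_i/2$. ∎

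**Remark 5.2.** Proposition 5.1 also gives a maximal inequality which does not need Conditions 3 and 4. Assume (3.1) and (4.1), let $F\in L$, and take $\sigma>0$ with $\sigma\ge2\|F\|$. The single bracket $[-F,F]$ can serve as the initial cover. Then (5.1) reads $|Z_n(f)|\le Z_n(F)+\xi+\xi'$. Since $Z_n(F)$ has mean zero,
$$\mathbb E^*\sup_{f\in\mathcal F}|Z_n(f)|\le16\,C J(\sigma)\qquad\text{for every } n .$$
For i.i.d. observations and $L=\mathbb L^2(P)$, Section 4.1 allows $C=2$. This is the classical maximal inequality with bracketing (see Theorem 2.14.2 of [12]), obtained here with no truncation at all.

## Bibliography

[1] R. F. Bass: Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **70** (1985), 591-608.

[2] J. Dedecker, M. Kroll, F. Merlevède and M. Wendler: The empirical process of strongly mixing data. arXiv:2612.26461, 2026.

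[3] J. Dedecker and S. Louhichi: Maximal inequalities and empirical central limit theorems. In *Empirical Process Techniques for Dependent Data*, Birkhäuser, Boston, 2002, 137-159.

[4] P. Doukhan, P. Massart and E. Rio: Invariance principles for absolutely regular empirical processes. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques* **31** (1995), 393-427.

[5] R. M. Dudley: Central limit theorems for empirical measures. *Annals of Probability* **6** (1978), 899-929.

[6] M. Kämper, C. Schumacher, F. Schwarzenberger and I. Veselić: Quantitative concentration inequalities for the uniform approximation of the IDS. arXiv:2602.18214, 2026.

[7] A. Maurer: A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* **4** (2003), Article 15.

[8] M. Ossiander: A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* **15** (1987), 897-919.

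[9] D. Pollard: Maximal inequalities via bracketing with adaptive truncation. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques* **38** (2002), 1039-1052.

[10] M. Talagrand: *The Generic Chaining.* Springer, Berlin, 2005.

[11] S. van de Geer and J. Lederer: The Bernstein-Orlicz norm and deviation inequalities. *Probability Theory and Related Fields* **157** (2013), 225-250. Section numbers refer to arXiv:1111.2450.

[12] A. W. van der Vaart and J. A. Wellner: *Weak Convergence and Empirical Processes.* Springer, New York, 1996.
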